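# A short proof of strong convergence of a viscosity projective splitting method in Hilbert spaces

Claude

*Autonomous unpublished manuscript*

**Abstract**

Wega and Zegeye showed that a viscosity version of projective splitting converges strongly for two maximally monotone mappings in a real Hilbert space, provided that their sum has a zero and the parameters are suitably chosen. We give a short, self-contained proof of their theorem. The iterates converge because of one energy inequality and the intersection property of nested bounded closed convex sets. A completed square then shows that the limit is a solution. The proof needs no preliminary bound on the iterates, no asymptotic regularity, no demiclosedness principle and no case distinction. We keep the original conditions on the resolvent parameters. The viscosity parameters need only tend to zero and have divergent sum, and the nonincreasing sequence that defines the weights need only be not eventually constant. An example shows that the last condition cannot be omitted.

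**Keywords** Hilbert spaces, Maximally monotone mapping, Projective splitting, Strong convergence, Viscosity approximation

## 1. Introduction

Let $H$ be a real Hilbert space, and write $Gph(A)=\{(x,a):a\in Ax\}$ for the graph of a mapping $A:H\to2^H$. Such a mapping is *monotone* if $\langle x-y,a-b\rangle\ge0$ for all $(x,a),(y,b)\in Gph(A)$. It is *maximally monotone* if, in addition, it has no proper monotone extension. Given maximally monotone $A$ and $B$, we look for $z\in H$ with

$$0\in Az+Bz. \tag{1.1}$$

In 2008, Eckstein and Svaiter [4] approached (1.1) through the *extended solution set*

$$S_e(A,B)=\{(z,w)\in H\times H: w\in Bz,\ -w\in Az\},$$

whose first coordinates are exactly the solutions of (1.1). Their weakly convergent method uses one resolvent of each mapping to build a half-space containing $S_e(A,B)$, and then projects onto that half-space. In 2014, Alotaibi, Combettes and Shahzad [1] gave strongly convergent methods of this kind that compute a best approximation from the solution set.

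In 2019, Wega and Zegeye [14] averaged the projections onto all the half-spaces built so far, and added a viscosity step in the sense of Halpern [7] and Moudafi [11]. Their telescoping weights are of a type used earlier by Gu, Wang and Cho [6]. Their main result [14, Theorem 3.6] is strong convergence to a point of $S_e(A,B)$. Its proof establishes, in turn, that the iterates are bounded, that their successive differences vanish, and that each projection residual vanishes. It then studies weak cluster points through the demiclosedness principle. A lemma of Xu [15] is applied twice. Finally, the limit is identified by means of an estimate taken from [4] and a linear system for the residuals.

Another route to the convergence of the iterates is the general theorem of Aoyama and Kohsaka [2] on sequences of quasinonexpansive mappings. Arguments of this second type avoid estimating successive differences along the whole sequence, but they use a subsequence analysis in the manner of Maingé [9]. A recent example, written out in full for a different scheme, is [13, Theorem 4.3]. It proceeds through boundedness, weak cluster points along suitable subsequences, and two cases according to whether the error is eventually monotone. For finitely many sets in $\mathbb R^n$, Barros et al. [3, Lemma 3.1] use a related subsequence lemma.

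**Question 1.** Can the theorem of [14] be proved directly, without first establishing any asymptotic property of the iterates?

We show that it can. We take the inner product of the recursion with the *new* iterate. The resulting error term is an explicit concave function of that single point, and for large $n$ this function lies below any prescribed positive number *on the whole space*. Hence nothing has to be known about where the iterates are. The contribution of this paper is this proof. The algorithm and its convergence theorem are due to Wega and Zegeye.

## 2. Preliminaries

Let $E$ be a real Hilbert space and let $C\subset E$ be nonempty, closed and convex. The squared distance $d(\cdot,C)^2$ is convex and continuous. The metric projection $P_C$ is nonexpansive and satisfies

$$\langle x-P_Cx,\,y-P_Cx\rangle\le0\qquad(x\in E,\ y\in C). \tag{2.1}$$

A mapping $f:E\to E$ is a *contraction with constant* $\alpha\in[0,1)$ if $\|f(x)-f(y)\|\le\alpha\|x-y\|$ for all $x,y$. In that case $P_C\circ f$ has exactly one fixed point, by Banach's theorem.

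If $A$ is maximally monotone and $\lambda>0$, then $(I+\lambda A)^{-1}$ is single-valued and everywhere defined (Minty [10]). Moreover, $Gph(A)$ is norm closed, since adjoining a limit point to it preserves monotonicity.

The only other tool is the following classical fact. It is usually deduced from weak compactness, but we recall its direct proof.

**Lemma 2.1.** *Nonempty bounded closed convex sets $K_1\supset K_2\supset\cdots$ in $E$ have a common point.*

**Proof.** Let $c_m=P_{K_m}0$. For $k\ge m$, (2.1) gives $\|c_k-c_m\|^2\le\|c_k\|^2-\|c_m\|^2$. The norms $\|c_m\|$ are nondecreasing and bounded, so $\{c_m\}$ is a Cauchy sequence. Its limit lies in every $K_m$. $\square$

## 3. Main results

Throughout this section, $A,B:H\to2^H$ are maximally monotone and $\Omega:=(A+B)^{-1}(0)\neq\emptyset$. The space $H\times H$ carries the product inner product, and $f$ is a contraction of it with constant $\alpha$. We use the following conditions.

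* **(C1)** $\alpha_n\in(0,1)$, $\alpha_n\to0$ and $\sum_n\alpha_n=\infty$.
* **(C2)** $\{\beta_n\}\subset(0,1]$ is nonincreasing and $\beta_0=1$. We put $\gamma_i=\beta_{i-1}-\beta_i$ and $J=\{i\ge1:\gamma_i>0\}$. Note that $\beta_n+\sum_{i=1}^n\gamma_i=1$.
* **(C3)** $J$ is infinite, that is, $\{\beta_n\}$ is not eventually constant.
* **(C4)** $\lambda_n,\mu_n\in[\underline\lambda,\bar\lambda]\subset(0,\infty)$, $\theta_n\in\mathbb R$ and $\inf_{n\ge0}\{\mu_n/\lambda_n-\theta_n^2/4\}>0$.

The hypotheses of [14, Theorem 3.6] imply these conditions. There $\{\beta_n\}$ is decreasing in the strict sense (see the line preceding [14, (3.12)]), so $J$ contains every positive integer. The further assumption $\sum_n|\alpha_n-\alpha_{n-1}|<\infty$ of [14] will not be used.

**Algorithm 3.1** ([14]). Choose $p_0\in H\times H$. Given $p_n=(z_n,w_n)$ with $n\ge0$, proceed as follows.

**Step 1:** Set

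$$x_n=(I+\lambda_nB)^{-1}(z_n+\lambda_nw_n),\qquad y_n=(I+\mu_nA)^{-1}\big((1-\theta_n)z_n+\theta_nx_n-\mu_nw_n\big).$$

**Step 2:** With $u_n=z_n-x_n$ and $v_n=z_n-y_n$, define $b_n$ and $a_n$ by

$$b_n-w_n=\frac{u_n}{\lambda_n},\qquad a_n+w_n=\frac{v_n-\theta_nu_n}{\mu_n}. \tag{3.1}$$

**Step 3:** Let $T_n$ be the metric projection onto $H_n=\{p\in H\times H:\varphi_n(p)\le0\}$, where

$$\varphi_n(z,w)=\langle z-x_n,b_n-w\rangle+\langle z-y_n,a_n+w\rangle.$$

**Step 4:** Set

$$p_{n+1}=\alpha_nf(p_n)+(1-\alpha_n)\Big(\beta_np_n+\sum_{i=1}^n\gamma_iT_ip_n\Big). \tag{3.2}$$

**Remark 3.2** (cf. [4]). Steps 1 and 2 give $b_n\in Bx_n$ and $a_n\in Ay_n$. By monotonicity, both terms of $\varphi_n$ are nonpositive on $S_e(A,B)$, so $\emptyset\ne S_e(A,B)\subset H_n$. The terms $\langle z,w\rangle$ in $\varphi_n$ cancel, so $\varphi_n$ is continuous and affine, with

$$\nabla\varphi_n=(a_n+b_n,\ x_n-y_n)=\big((a_n+w_n)+(b_n-w_n),\ v_n-u_n\big). \tag{3.3}$$

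Thus $H_n$ is nonempty, closed and convex, and the algorithm is well defined.

The next lemma holds for arbitrary closed convex sets. Its statement falls within the theory of [2], and its proof is where the main simplification occurs.

**Lemma 3.3.** *Let $H_1,H_2,\dots$ be closed convex subsets of a real Hilbert space $E$ with a common point, let $T_i=P_{H_i}$, and let $f:E\to E$ be a contraction with constant $\alpha$. Assume (C1) and (C2), and put $\mathcal F=\bigcap_{i\in J}H_i$, with $\mathcal F=E$ if $J=\emptyset$. Then every sequence satisfying (3.2) converges strongly to the unique point $p^*$ such that $p^*=P_{\mathcal F}f(p^*)$.*

**Proof.** After a translation we may assume that $p^*=0$. Then $0\in\mathcal F$, and (2.1) gives $\langle f(0),p\rangle\le0$ for all $p\in\mathcal F$. Put

$$\kappa=1-\alpha,\qquad s_n=\|p_n\|^2,\qquad D_n(p)=\sum_{i=1}^n\gamma_i\,d(p,H_i)^2.$$

**Step 1. The energy inequality.** Write $p=p_{n+1}$. We have $\|f(p_n)-f(0)\|\le\alpha\|p_n\|$. For $i\in J$ we also have $\|T_ip_n\|\le\|p_n\|$ and $T_ip_n\in H_i$. The identity $2\langle x,y\rangle=\|x\|^2+\|y\|^2-\|x-y\|^2$ and the Cauchy–Schwarz inequality therefore give

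$$\begin{aligned}
2\langle f(p_n),p\rangle&\le\alpha(s_n+s_{n+1})+2\langle f(0),p\rangle,\\
2\langle p_n,p\rangle&\le s_n+s_{n+1},\\
2\langle T_ip_n,p\rangle&\le s_n+s_{n+1}-d(p,H_i)^2\qquad(i\in J).
\end{aligned}$$

Average these inequalities with the weights in (3.2). The left side becomes $2s_{n+1}$, and the coefficient of $s_n+s_{n+1}$ becomes $1-\kappa\alpha_n$. Hence

$$s_{n+1}\le(1-\kappa\alpha_n)s_n+\alpha_n\Big[2\langle f(0),p\rangle-\kappa\|p\|^2-\frac{1-\alpha_n}{\alpha_n}D_n(p)\Big]. \tag{3.4}$$

**Step 2. A uniform bound for the bracket.** Fix $\varepsilon>0$, and for $m\ge1$ let

$$K_m=\{p\in E:\ 2\langle f(0),p\rangle-\kappa\|p\|^2-mD_m(p)\ge\kappa\varepsilon\}.$$

These sets are closed and convex, they decrease with $m$, and they lie in the ball $\|p\|\le2\|f(0)\|/\kappa$. Suppose that $p$ belongs to all of them. Then $mD_m(p)$ is bounded in $m$, which forces $d(p,H_i)=0$ for every $i\in J$. Thus $p\in\mathcal F$ and $\langle f(0),p\rangle\le0$, contradicting $p\in K_1$. By Lemma 2.1, some $K_m$ is empty.

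For all large $n$ we have $n\ge m$ and $(1-\alpha_n)/\alpha_n\ge m$. The bracket in (3.4) is then less than $\kappa\varepsilon$, so

$$s_{n+1}-\varepsilon\le(1-\kappa\alpha_n)(s_n-\varepsilon).$$

The factors $1-\kappa\alpha_n$ are positive, and their products tend to zero because $\sum_n\alpha_n=\infty$. Therefore $\limsup_ns_n\le\varepsilon$. Since $\varepsilon$ is arbitrary, $s_n\to0$. $\square$

We can now prove the theorem of Wega and Zegeye.

**Theorem 3.4.** *Let $H$ be a real Hilbert space, let $A,B:H\to2^H$ be maximally monotone with $\Omega\ne\emptyset$, and let $f$ be a contraction of $H\times H$. Under (C1)–(C4), the sequence $\{p_n\}$ of Algorithm 3.1 converges strongly to a point $p^*=(z^*,w^*)\in S_e(A,B)$. In particular, $z^*\in\Omega$. Moreover, $p^*$ is the point of $S_e(A,B)$ nearest to $f(p^*)$.*

**Proof.** Fix a run of the algorithm. This fixes the sets $H_i$, which have a common point by Remark 3.2. Lemma 3.3 gives $p_n\to p^*=P_{\mathcal F}f(p^*)$. Since $S_e(A,B)\subset\mathcal F$, it remains only to show that $p^*\in S_e(A,B)$.

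Substituting (3.1) into $\varphi_n(p_n)$ and completing the square, we get

$$\mu_n\varphi_n(p_n)=\Big(\frac{\mu_n}{\lambda_n}-\frac{\theta_n^2}{4}\Big)\|u_n\|^2+\Big\|v_n-\frac{\theta_n}{2}u_n\Big\|^2. \tag{3.5}$$

By (C4) we may put $r_n=\sqrt{\varphi_n(p_n)}$. Condition (C4) also gives $\theta_n^2\le4\bar\lambda/\underline\lambda$. Hence (3.5) shows that $u_n$, and then $v_n$, have norm $O(r_n)$, with constants independent of $n$. By (3.1) and (3.3), there is therefore a constant $M$ such that

$$\|z_n-x_n\|,\ \ \|z_n-y_n\|,\ \ \|b_n-w_n\|,\ \ \|a_n+w_n\|,\ \ \|\nabla\varphi_n\|\ \le\ Mr_n\qquad(n\ge0). \tag{3.6}$$

For $n\in J$ we have $\varphi_n(p^*)\le0$, and so

$$r_n^2\le\varphi_n(p_n)-\varphi_n(p^*)=\langle\nabla\varphi_n,p_n-p^*\rangle\le Mr_n\|p_n-p^*\|.$$

Thus $r_n\le M\|p_n-p^*\|\to0$ along the infinite set $J$. By (3.6), $(x_n,b_n)\to(z^*,w^*)$ and $(y_n,a_n)\to(z^*,-w^*)$ along $J$. Both graphs are closed, so $w^*\in Bz^*$ and $-w^*\in Az^*$. $\square$

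Taking $f$ constant gives the following consequence.

**Corollary 3.5.** *Under the assumptions of Theorem 3.4, if $f\equiv q$, then $\{p_n\}$ converges strongly to the point of $S_e(A,B)$ nearest to $q$. For $q=0$, the limit is the element of $S_e(A,B)$ of least norm.*

When $\theta_n\equiv0$, the infimum in (C4) is at least $\underline\lambda/\bar\lambda$. Hence Corollaries 3.7, 3.9 and 3.10 and Theorem 3.11 of [14] are all included.

**Remark 3.6.** The functions $\varphi_n$, condition (C4) and the quadratic form estimate behind (3.5) come from Eckstein and Svaiter [4]. The closing lines of the proof of Lemma 3.3 are the usual argument behind Xu's lemma [15]. Step 2 of that proof is a form of the classical quadratic penalty argument. Sequential weak compactness has been removed from other proofs of Halpern type, by methods from logic, by Kohlenbach [8] and by Ferreira, Leuştean and Pinto [5]. What we add is the use of (3.4), whose error term depends on the orbit only through $p_{n+1}$ once the sets are fixed, together with its bound over the whole space.

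**Remark 3.7.** In [14, (3.13)], the relation $\|T_np_n-p_n\|\to0$ is inferred from $\sum_{i\le n}\gamma_i\|T_ip_n-p_n\|^2\to0$. This inference needs a further argument, because $\gamma_n\to0$. The relation is nevertheless true in the setting of [14], since $p^*\in H_n$ gives $\|T_np_n-p_n\|\le\|p_n-p^*\|$. The proof above does not use it.

## 4. Application

### 4.1 Convex minimization

Let $h:H\to\mathbb R$ be convex and Fréchet differentiable, and let $g:H\to\mathbb R$ be convex and lower semicontinuous. We recover [14, Theorem 4.1] as follows.

**Theorem 4.1.** *Suppose that $h+g$ attains its minimum, that $f$ is a contraction of $H\times H$, and that (C1)–(C4) hold. Then Algorithm 3.1 with $A=\nabla h$ and $B=\partial g$ converges strongly to a point $(z^*,w^*)\in S_e(\nabla h,\partial g)$, and $z^*$ minimizes $h+g$.*

**Proof.** The subdifferential of a proper lower semicontinuous convex function is maximally monotone [12], so $A$ and $B$ are maximally monotone. Since $\partial(h+g)=\nabla h+\partial g$, the zeros of $A+B$ are the minimizers of $h+g$. Theorem 3.4 now applies. $\square$

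## 5. An example

The conclusion of Theorem 3.4 can fail for every sequence $\{\beta_n\}$ that satisfies (C2) but not (C3). In particular, "decreasing" in [14] cannot be read as merely "nonincreasing".

**Example 5.1.** Take $H=\mathbb R$, $A=B=I$, $\lambda_n=\mu_n=1$, $\theta_n=0$ and $f\equiv q=(1,0)$, and assume (C1) and (C2). Then $S_e(A,B)=\{0\}$, and

$$x_n=b_n=\frac{z_n+w_n}{2},\qquad y_n=a_n=\frac{z_n-w_n}{2},\qquad H_n=\Big\{p\in\mathbb R^2:\langle p,p_n\rangle\le\tfrac12\|p_n\|^2\Big\}.$$

Each $H_n$ is a neighbourhood of $0$, also when $p_n=0$. If $J$ is finite, then $\mathcal F$ is a neighbourhood of $0$ as well. It contains $tq$ for small $t>0$, so $P_{\mathcal F}q\ne0$. By Lemma 3.3, $p_n\to P_{\mathcal F}q\notin S_e(A,B)$.

For instance, if $p_0=q$ and $\beta_n=1/2$ for all $n\ge1$, then $p_1=q$ and $\mathcal F=H_1=\{(z,w):z\le1/2\}$, so the limit is $(1/2,0)$. If instead $\beta_n=1/(n+1)$, the limit is $(0,0)$ by Theorem 3.4.

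## 6. Conclusion

We have proved the main theorem of [14] at full strength, for two maximally monotone mappings whose sum has a zero, under conditions (C1)–(C4). Apart from the textbook facts in Section 2, the proof consists of the inequality (3.4), the emptiness of one set $K_m$, and the identity (3.5). The bounded variation assumption on $\{\alpha_n\}$ is not needed. Among the weight sequences allowed by (C2), condition (C3) describes exactly those for which convergence to $S_e(A,B)$ is guaranteed.
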